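\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{question}[thm]{Question}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\setlist[enumerate,1]{label=\textup{(\roman*)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\err}{err}
\allowdisplaybreaks

\begin{document}
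\title[A square-root law for kernel selection]{Conditional mean embeddings and a distribution-free square-root law for the selection of positive definite kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jorgensen, Song and Tian proposed to choose the kernel of a conditional mean embedding (CME) by maximizing a ridge criterion over a convex set of positive definite (p.d.) kernels. We ask how much data this takes when the maximizer must also be computed. For each degree $k\ge2$ and each level $1\le\ell\le d$, we give a convex set of p.d.\ kernels on $\R^d$ over which selection from $n$ samples is a semidefinite program of size $\mathrm{poly}(n)(ed/\ell)^{O(\ell)}$. The selected kernel competes with every normalized mixture of products of $k$ linear features as soon as $n\gg\ell(d/\ell)^{k/2}\log(ed/\ell)$. The joint distribution of input and output is arbitrary and unknown. Thus about $d^{k/2}$ samples suffice in polynomial time, whereas a kernel chosen without the labels can require $d^k$. Up to the logarithm, the whole trade-off matches a lower bound for estimators of degree $\ell$ in the labels. The main step is a sum-of-squares bound for randomly signed $k$-th powers of arbitrary linear forms. We prove it with multiplication operators in an auxiliary reproducing kernel Hilbert space.
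\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A \emph{conditional mean embedding} (CME) represents the law of an output $Y$, given an input $X=x$, by a vector in a reproducing kernel Hilbert space (RKHS). It is estimated by ridge regression with a positive definite (p.d.) kernel $K$ on the inputs \cite{SHSF09,GLB12}. Jorgensen, Song and Tian \cite{JST23} proposed to select features by a second optimization, over a convex set of kernels $K$, and they gave spectral formulas for the resulting criteria. Their motivation is high-dimensional data. There one wants to know whether the second optimization can be carried out from a finite sample in reasonable time, and how much it gains over a fixed kernel.

We answer this for targets built from products of $k$ unknown linear features of $x\in\R^d$. These include polynomial networks, polynomial kernels with an unknown metric, and the degree-$k$ approximations of multi-index models and of stationary kernels. A fixed kernel may need $d^k$ samples for such targets, while an exponential-time search needs only $d$. We construct a decreasing sequence of convex sets $\CC_\ell$, over which one can optimize in time $\mathrm{poly}(n)(ed/\ell)^{O(\ell)}$, and show that the number of samples needed is at most of order
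\[
\ell\,(d/\ell)^{k/2}\log(ed/\ell)
\]
(Theorem \ref{thm:main}). There is no assumption on the distribution of $X$, and no model is assumed to be correct. In polynomial time, then, selecting the kernel takes the square root of the worst-case sample size. Theorem \ref{thm:lower} gives a lower bound which matches at every level, up to the logarithm. It concerns estimators of degree $\ell$ in the labels, the usual proxy for time $d^{O(\ell)}$ \cite{KWB19,SW22}. It is not a bound against all algorithms.

Optimization over convex sets of kernels goes back to \cite{LCB04,BH02,MP05}, and we follow the first two of these papers in letting the set depend on unlabeled inputs. Kernels with a learned linear map are studied in \cite{FBJ09,CLLR23,RBPB24,ZDDF26}. There the optimization is not convex, and the guarantees concern global minimizers or special input distributions. Passing to a convex hull does not by itself make the problem tractable \cite{Bac17}. For the barrier $d^k$ for fixed kernels, see \cite{GMMM21}. Exponents $k/2$ or $\lceil k/2\rceil$ are known for Gaussian or spherically symmetric inputs \cite{CBL20,DLB25,LM26}, where a correctly specified model may even allow $k$ to be replaced by a smaller number \cite{CM20,DLB25}. The recent paper \cite{DKM26} treats classification under log-concave inputs, with exponents of order $k$.

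The work closest to ours concerns sparse inputs. Barak and Moitra \cite{BM16} completed tensors from about $d^{k/2}$ uniformly random entries by bounding the Rademacher complexity of a sum-of-squares relaxation; see also \cite{FR19}. We use their strategy. The function $\ell(d/\ell)^{k/2}$ is the threshold for refuting random $k$-XOR formulas \cite{RRS17,KMOW17,WEM19,SH26}. Up to logarithms it remains the threshold on arbitrary hypergraphs with random signs \cite{AGK21,GKM22,HKM23}. For odd $k$, those proofs decompose the hypergraph according to the intersections of its edges. Arbitrary vectors have no such combinatorics. To our knowledge, neither the trade-off nor the exponent $k/2$ for odd $k$ was known for them.

Our proof borrows the Cauchy--Schwarz step for odd orders \cite{CGL07,BM16}, the use of symmetric tensor powers \cite{Has20,WEM19}, and Tropp's form of Lieb's theorem \cite{Tro12}. There are two new points. First, the variance in a matrix concentration inequality is kept as a quadratic form, and is bounded inside the sum-of-squares calculus. Its operator norm would be too large. Second, the decomposition of the hypergraph is replaced by the fact that an RKHS norm is a minimum over representations (Lemma \ref{lem:cov}).

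\section{Overview}\label{sec:ov}

Fix an integer $k\ge2$. The letters $C,C_0,C_1,\dots$ denote constants depending only on $k$. For an integer $1\le\ell\le d$, set
\begin{equation}\label{eq:par}
h=d/\ell,\qquad \Lambda=\ell\log(eh),\qquad \NN_\ell=\Lambda h^{k/2}.
\end{equation}
All Hilbert spaces are real.

Let $(X,Y)$ be a random pair, where $X\in\R^d$ has law $\mu$. Let $L$ be a measurable p.d.\ kernel on the range of $Y$, with separable RKHS $\HH_L$ and $L(y,y)\le1$. The CME is
\[
\pi(x)=\E[L(\cdot,Y)\mid X=x]\in\HH_L .
\]
We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)\otimes\HH_L$, and $\|\cdot\|_K$ for the norm of $\HH_K\otimes\HH_L$. Let $(X_i,Y_i)$, $i\le 2n$, be independent copies of $(X,Y)$, and put $\varphi_i=L(\cdot,Y_i)$. We observe all the $X_i$, but only the labels $Y_1,\dots,Y_n$. The procedure has the form
\[
(X_i)_{i\le2n}\ \rightsquigarrow\ \text{convex set }\CC,\qquad
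\bigl(\CC,(\varphi_i)_{i\le n}\bigr)\ \rightsquigarrow\ K\in\CC\ \rightsquigarrow\ F^K\approx\pi .
\]
The following is a finite-sample form of \cite[Question 2.1]{JST23}.

\begin{question}\label{q}
~
\begin{enumerate}
\item Is there a tractable convex set $\CC$ whose optimal kernel does as well as a kernel adapted to the unknown features, whatever $\mu$ is?
\item How large must $n$ be, for a given amount of computation?
\end{enumerate}
\end{question}

The criterion is that of \cite[Section 4]{JST23}, applied to the empirical measure.

\begin{lem}\label{lem:crit}
Let $\alpha>0$, and let $\mathbf K$ and $\mathbf L$ be the Gram matrices of $K$ and $L$ on the $n$ labeled samples. Let $F^K$ minimize
\begin{equation}\label{eq:ridge}
\frac1n\sum_{i\le n}\|\varphi_i-F(X_i)\|^2+\alpha\|F\|_K^2 .
\end{equation}
Then
\begin{equation}\label{eq:Phi}
\Phi(K):=\alpha\|F^K\|_K^2+\frac1n\sum_{i\le n}\|F^K(X_i)\|^2=\frac1n\tr\bigl[\mathbf L\mathbf K(n\alpha+\mathbf K)^{-1}\bigr],
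\end{equation}
and the minimum in \eqref{eq:ridge} equals $\frac1n\tr\mathbf L-\Phi(K)=\alpha\tr[\mathbf L(n\alpha+\mathbf K)^{-1}]$.
\end{lem}

\begin{proof}
Substitute the ridge solution $F^K=\sum_{i,j}K(\cdot,X_i)[(n\alpha+\mathbf K)^{-1}]_{ij}\varphi_j$; see \cite[Lemma 4.3]{JST23}.
\end{proof}

We compete with the following kernels.

\begin{defn}\label{def:prod}
Let $\nu$ be a finite positive measure on $(\R^d)^k$. Its \emph{product kernel} and its \emph{size} are
\[
K_\nu(x,y)=\int\prod_{l=1}^k\ip{u_l,x}\ip{u_l,y}\,d\nu,\qquad
s_n(\nu)=\E\int\prod_{l=1}^k\max_{i\le2n}\ip{u_l,X_i}^2\,d\nu .
\]
We consider only measures of finite size. Products of fewer than $k$ factors are included by appending the coordinate $1$ to $x$.
\end{defn}

\begin{example}\label{exa:prod}
~
\begin{enumerate}
\item (Polynomial networks.) Let $F(x)=\sum_jc_j\prod_l\ip{u_{jl},x}$, where $c_j\in\HH_L$, $\sum_j\|c_j\|\le B$, and $|\ip{u_{jl},X}|\le1$ almost surely. Give the $j$-th tuple the mass $\|c_j\|$. Then $s_n(\nu)\|F\|_{K_\nu}^2\le B^2$.
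\item (Unknown metric.) Let $M\ge0$ have any rank, with $\ip{X,MX}\le1$ almost surely. Taking the $u_l$ independent $N(0,M)$ gives $K_\nu(x,y)=\ip{x,My}^k$ and $s_n(\nu)\le C\log^k(2n)$.
\end{enumerate}
\end{example}

The set over which we optimize is larger than the set of product kernels. It is obtained by replacing measures with positive functionals on polynomials of bounded degree.

\begin{defn}\label{def:C}
Let $x_1,\dots,x_N\in\R^d$, and let $u$ be a variable in their span. Put
\[
f_i=\ip{u,x_i},\qquad g_0=1,\qquad g_i=1-f_i^2,\qquad D=10k^2\ell .
\]
A \emph{state} is a linear functional $\omega$ on the polynomials in $u$ of degree at most $D$, such that $\omega(1)=1$ and
\[
\omega(g_ig_jp^2)\ge0\qquad\text{whenever }0\le i,j\le N\text{ and }\deg(g_ig_jp^2)\le D .
\]
Let $\CC_\ell(x_1,\dots,x_N)$ be the set of kernels
\[
K_\omega(x,y)=\omega\bigl(\ip{u,x}^k\ip{u,y}^k\bigr),\qquad \omega\text{ a state}.
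\]
\end{defn}

\begin{lem}\label{lem:basic}
The set $\CC_\ell=\CC_\ell(x_1,\dots,x_N)$ is a compact convex set of p.d.\ kernels, and it does not depend on the order of the points. Moreover:
\begin{enumerate}
\item $K(x_i,x_i)\le1$ for all $K\in\CC_\ell$.
\item On a subfamily $(x_i)_{i\in J}$, each $K\in\CC_\ell$ agrees with a member of $\CC_\ell((x_i)_{i\in J})$.
\item Let $\sigma=\int\prod_l\max_i\ip{u_l,x_i}^2d\nu<\infty$. There is $K\in\CC_\ell$ such that $K_\nu\le e^{2k}\sigma K$, as Gram matrices on $x_1,\dots,x_N$.
\end{enumerate}
\end{lem}

\begin{proof}
States are nonnegative on squares, so $K_\omega$ is p.d. From $\omega(f_i^2p^2)\le\omega(p^2)$ we get $\omega(p^2)\le1$ for every monomial $p$ in the $f_i$ of degree at most $D/2$. This gives (i), and with Cauchy--Schwarz it gives compactness. For (ii), compose polynomials with the orthogonal projection onto the smaller span.

For (iii), we may assume that $\sigma>0$ and that the $u_l$ lie in the span. After rescaling the $u_l$ and reweighting $\nu$, we may also assume that $\max_i|\ip{u_l,x_i}|=1$ and that $\nu$ has mass $\sigma$. For uniform $\tau\in\{\pm1\}^k$, put $u_\tau=\frac1k\sum_l\tau_lu_l$. Evaluation at $u_\tau$ is a state, and
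\[
\prod_l\ip{u_l,x}=\frac{k^k}{k!}\,\E_\tau\bigl[\tau_1\cdots\tau_k\ip{u_\tau,x}^k\bigr].
\]
By Jensen's inequality, $K(x,y)=\sigma^{-1}\int\E_\tau\ip{u_\tau,x}^k\ip{u_\tau,y}^kd\nu$ has the required property.
\end{proof}

By (iii), the set $\CC_\ell$ is large enough. The difficulty is to show that it is too small to fit noise. This occupies the next two sections.

\section{Estimates in an ambient Hilbert space}\label{sec:amb}

In this section and the next, $x_1,\dots,x_n\in\R^d$ are arbitrary vectors, not all zero, and $m=\lfloor k/2\rfloor$. For a polynomial $p$ in $u$ of degree at most $D$, let $\val(p)$ be the maximum of $\omega(p)$ over all states. The function $\val$ is sublinear.

We first choose coordinates. By the Kiefer--Wolfowitz theorem \cite{KW60}, there are probability weights $p_i$ such that $\Sigma=\sum p_ix_ix_i^T$ is invertible on the span and $\ip{x_i,\Sigma^{-1}x_i}\le d$ for all $i$. Replace $p_i$ by $\frac12(p_i+\frac1n)$. A linear change of $u$, with the dual change of the $x_i$, preserves the forms $f_i$. So we may assume that $\sum p_ix_ix_i^T=I$, and then
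\begin{equation}\label{eq:norm}
|x_i|^2\le2d,\qquad \sum_ix_ix_i^T\le2nI,\qquad 1-|u|^2=\sum_ip_ig_i .
\end{equation}

Next we lift $u$ to a unit vector. Put $w_r=n^{-1/2}(f_j^r)_{j\le n}$ for $1\le r\le m$, and
\[
\beta=m+1-|u|^2-\sum_{r=1}^m|w_r|^2=\sum_{j=1}^n\sigma_jg_j,\qquad
\sigma_j=p_j+\frac1n\sum_{r=1}^m\sum_{a=0}^{r-1}f_j^{2a}.
\]
With one more real variable $z$, define
\begin{equation}\label{eq:W}
W=W(u,z)=(m+2)^{-1/2}\,(1,z,u,w_1,\dots,w_m).
\end{equation}
Let $\mathscr E$ be the Euclidean space in which $W$ takes its values.

\begin{defn}
Let $\mathcal R=\R[u,z]/(z^2-\beta)$, where $z$ is given degree $m$. For $p,q\in\mathcal R$, write $p\preceq q$ if $q-p$ is a sum of terms $g_ir^2$, with $0\le i\le n$, $r\in\mathcal R$ and $\deg g_i+2\deg r\le D$.
\end{defn}

In $\mathcal R$ we have $|W|^2=1$.

\begin{lem}\label{lem:order}
If $p,q$ are polynomials in $u$ of degree at most $D$ and $p\preceq q$, then $\val(p)\le\val(q)$.
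\end{lem}

\begin{proof}
Every element of $\mathcal R$ is uniquely $A+zB$ with $A,B\in\R[u]$. Extend a state by $\omega(A+zB)=\omega(A)$. Then
\[
\omega\bigl(g_i(A+zB)^2\bigr)=\omega(g_iA^2)+\sum_j\omega(g_ig_j\sigma_jB^2)\ge0 .\qedhere
\]
\end{proof}

We use the following rules without comment. A relation $\preceq$ may be multiplied by a sum of squares. We have $f_i^{2a}\preceq1$ and $|u|^2\preceq1$. For vectors with entries in $\mathcal R$, and real symmetric matrices $A\le A'$,
\[
\ip{v,Av}\preceq\ip{v,A'v},\qquad \ip{v,v'}^2\preceq|v|^2|v'|^2,\qquad
\Bigl|\sum_{a\le r}v_a\Bigr|^2\preceq r\sum_{a\le r}|v_a|^2 .
\]
Every vector that is squared in Section \ref{sec:size}, or in the uses made there of the lemmas below, has degree at most $2k^2\ell$. So the bound $D$ is never exceeded.

Let $\HH_s$ be the RKHS of the p.d.\ kernel $\ip{W(\cdot),W(\cdot)}^s$, defined on all pairs $(u,z)$. It consists of the functions $\widehat S=\ip{S,W(\cdot)^{\otimes s}}$ with $S\in\mathscr E^{\otimes s}$. We say that $S$ \emph{represents} $\widehat S$. The linear map $S\mapsto\widehat S$ is a contraction, and it is unchanged by symmetrizing $S$. A function has many representations, and we shall exploit this. The elements of $\HH_s$ are polynomials of degree at most $ms$ in at most $d+1$ variables. Hence
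\begin{equation}\label{eq:dim}
\dim\HH_s\le\binom{d+1+ms}{ms}\le e^{C\Lambda}\qquad(s\le\ell+m).
\end{equation}

Let $\kappa\in\HH_1$ be the kernel function at the point $(u,z)$. It is represented by $W$. We regard $\kappa^s\in\HH_s$ as a vector with coordinates in $\mathcal R$, so that $\|\kappa^s\|^2=1$. Let $\phi_j\in\HH_1$ be the function $(u',z')\mapsto\ip{u',x_j}$. It is represented by the vector $\tilde x_j\in\mathscr E$ having $\sqrt{m+2}\,x_j$ in the slot of $u$, and $\ip{\tilde x_j,W}=f_j$. For $0\le a\le m$, let $M_{j,a}:\HH_\ell\to\HH_{\ell+a}$ be multiplication by $\phi_j^a$. This operator does not depend on $(u,z)$, and the reproducing property gives
\begin{equation}\label{eq:mult}
M_{j,a}^*\kappa^{\ell+a}=f_j^a\kappa^\ell .
\end{equation}

The next lemma is a form of Hoeffding's variance formula for U-statistics \cite{Hoe48}. We write $S[W^a]$ for the contraction of a symmetric tensor $S$ with $a$ copies of $W$.

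\begin{lem}\label{lem:hoef}
Let $0\le s\le m$ and $\ell\le N\le\ell+m$. For a symmetric tensor $S$ of order $s$ with entries in $\mathcal R$,
\[
\|\widehat S\kappa^N\|_{\HH_{N+s}}^2\preceq C\sum_{r=0}^s\ell^{-r}\bigl|S[W^{s-r}]\bigr|^2 .
\]
In particular,
\begin{equation}\label{eq:one}
\|\phi_j^a\kappa^\ell\|^2_{\HH_{\ell+a}}\preceq Ch^a\qquad(0\le a\le m).
\end{equation}
\end{lem}

\begin{proof}
For an $s$-element set $J\subset\{1,\dots,N+s\}$, let $S_J$ be the tensor with $S$ in the slots $J$ and $W$ in all other slots. The average of the $S_J$ represents $\widehat S\kappa^N$. Since $|W|^2=1$, we have $\ip{S_J,S_{J'}}=|S[W^{s-r}]|^2$, where $r=|J\cap J'|$. For independent uniform $J,J'$, the probability that $|J\cap J'|=r$ is at most $\binom sr(s/\ell)^r$. This proves the first claim. For $S=\tilde x_j^{\otimes a}$ we have $|S[W^{a-r}]|^2=|\tilde x_j|^{2r}f_j^{2(a-r)}\preceq Cd^r$, and \eqref{eq:one} follows because $h\ge1$.
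\end{proof}

For odd $k$ we shall need to control linear combinations of the vectors in \eqref{eq:one}. This is the reason for including the $w_r$ in \eqref{eq:W}.

\begin{lem}\label{lem:cov}
Let $\Gamma^0$ be the $n\times n$ matrix of ones. There are real symmetric matrices $\Gamma^1,\dots,\Gamma^m$ with
\begin{equation}\label{eq:Gamma}
0\le\Gamma^s\le\frac n\ell I,\qquad \Gamma^s_{jj}\le(2h)^s\qquad(1\le s\le m),
\end{equation}
such that, for all $c_1,\dots,c_n\in\mathcal R$ of degree at most $m$,
\[
\Bigl\|\sum_jc_j\phi_j^m\kappa^\ell\Bigr\|^2_{\HH_{\ell+m}}\preceq
C\sum_{s=0}^m\sum_{i,j}\Gamma^s_{ij}\,c_ic_j\,(f_if_j)^{m-s}.
\]
\end{lem}

\begin{proof}
Put $\delta_j=\phi_j-f_j\kappa$. It is represented by $\Pi\tilde x_j$, where $\Pi=I-WW^T$. Over $\mathcal R$ we have $\Pi^2=\Pi$ and $\Pi W=0$. In particular, $\delta_j$ vanishes at the point $(u,z)$. By the binomial formula,
\begin{equation}\label{eq:taylor}
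\sum_jc_j\phi_j^m\kappa^\ell=\sum_{s=0}^m\binom ms\Psi_s\bigl((c_jf_j^{m-s})_j\bigr),\qquad
\Psi_s(t)=\sum_jt_j\delta_j^s\kappa^{\ell+m-s}.
\end{equation}
Clearly $\|\Psi_0(t)\|^2=\ip{t,\Gamma^0t}$. Fix $s\ge1$, and let $G$ be the positive semidefinite matrix with $G_{ij}=\ip{x_i,x_j}^s$. We bound $\Psi_s(t)$ in two ways, using two representations of the function $\sum_jt_j\delta_j^s$.

The first is $S=\Pi^{\otimes s}T$, where $T=\sum_jt_j\tilde x_j^{\otimes s}$. We have $S[W]=0$ and $|S|^2=|T|^2-|T-S|^2\preceq C\ip{t,Gt}$. Only the term $r=s$ survives in Lemma \ref{lem:hoef}, so
\begin{equation}\label{eq:a}
\|\Psi_s(t)\|^2\preceq C\ell^{-s}\ip{t,Gt}.
\end{equation}

For the second, expand
\[
\sum_jt_j\delta_j^s=\sum_{r=0}^s\binom sr(-\kappa)^{s-r}\sum_jt_jf_j^{s-r}\phi_j^r .
\]
For $r\ge1$ the inner sum is a \emph{linear} function of $w_r$. It is represented by a vector in $\mathscr E$ of squared norm
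\[
(m+2)\,n\sum_jt_j^2f_j^{2(s-r)}\preceq Cn|t|^2 .
\]
Tensor this vector with $s-r$ copies of $W$, and with $r-1$ copies of the vector of length $\sqrt{m+2}$ which represents the constant function $1$. For $r=0$ the inner sum is a scalar with square $\preceq n|t|^2$, and we multiply it by $W^{\otimes s}$. Adding and symmetrizing gives a representation $S'$ of order $s$ with $|S'|^2\preceq Cn|t|^2$. The scalar $S'[W^s]$ is the value of $\sum_jt_j\delta_j^s$ at $(u,z)$, which is zero. So the term $r=0$ is absent in Lemma \ref{lem:hoef}, and
\begin{equation}\label{eq:b}
\|\Psi_s(t)\|^2\preceq C\,\frac n\ell\,|t|^2 .
\end{equation}

Define $\Gamma^s=\min(\ell^{-s}G,n/\ell)$ by functional calculus. Then \eqref{eq:Gamma} follows from $\Gamma^s\le\ell^{-s}G$ and \eqref{eq:norm}. Split $t=t'+t''$ by the spectral projections of $\ell^{-s}G$ for $[0,n/\ell]$ and $(n/\ell,\infty)$. Applying \eqref{eq:a} to $t'$ and \eqref{eq:b} to $t''$ gives $\|\Psi_s(t)\|^2\preceq C\ip{t,\Gamma^st}$. Now use \eqref{eq:taylor}.
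\end{proof}

The last ingredient is probabilistic. From now on, $\ep_1,\dots,\ep_n$ are independent uniform signs.

\begin{lem}\label{lem:lieb}
Let $A_1,\dots,A_n$ be fixed operators between two Euclidean spaces of total dimension $N$, and let $\theta>0$. There is a random variable $\eta\ge0$, with $\mathbb P(\eta>\log N+t)\le e^{-t}$ for $t\ge0$, such that
\begin{equation}\label{eq:lieb}
2\sum_i\ep_i\ip{\xi,A_i\zeta}\le\frac\eta\theta\bigl(|\xi|^2+|\zeta|^2\bigr)+\frac\theta2\sum_i\bigl(|A_i\zeta|^2+|A_i^*\xi|^2\bigr)
\end{equation}
for all $\xi,\zeta$ simultaneously. The same holds with $\preceq$ for vectors over $\mathcal R$ of degree at most $D/2$, which may depend on the signs.
\end{lem}

\begin{proof}
For a fixed symmetric matrix $H$ and a random symmetric matrix $Z$, Lieb's theorem gives $\E\tr e^{H+Z}\le\tr\exp(H+\log\E e^Z)$ \cite[Corollary 3.3]{Tro12}. Put
\[
\tilde A_i=\begin{bmatrix}0&A_i\\A_i^*&0\end{bmatrix},\qquad
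Z=\sum_i\Bigl(\theta\ep_i\tilde A_i-\frac{\theta^2}2\tilde A_i^2\Bigr).
\]
Applying this inequality to one sign at a time, with $\log\cosh t\le t^2/2$, gives $\E\tr e^Z\le N$. Let $\eta$ be the positive part of the largest eigenvalue of $Z$. The tail bound is Markov's inequality, and \eqref{eq:lieb} is the matrix inequality $Z\le\eta I$.
\end{proof}

\section{The size of the convex sets}\label{sec:size}

For a real symmetric $n\times n$ matrix $Q$, put
\[
P_{Q,a}=\sum_{i,j}\ep_i\ep_jQ_{ij}f_i^af_j^a .
\]
If $Q\le Q'$, then $P_{Q,a}\preceq P_{Q',a}$. The first lemma settles even $k$ by its case $s=1$. Its other cases are needed for odd $k$.

\begin{lem}\label{lem:even}
Let $1\le s\le m$, $0\le Q\le I$ and $\tr Q\le\ell h^s$. Then
\[
\E\val(P_{Q,2m-s})\le C\Lambda h^m .
\]
\end{lem}

\begin{proof}
The matrix $Q$ is a convex combination of orthogonal projections of rank at most $\lceil\ell h^s\rceil$. By convexity, we may assume that $Q$ is a projection of rank $R$, where $1\le R\le2\ell h^s$. Write $Q_{ij}=\ip{e_i,e_j}$, with $e_j\in\R^R$ and $\sum_je_je_j^T=I$. Then
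\[
P_{Q,2m-s}=|V|^2,\qquad V=\sum_j\ep_jf_j^{2m-s}e_j .
\]

Define $B_j:\Sym^\ell(\R^R)\to\Sym^{\ell+1}(\R^R)$ by letting $B_jS$ be the symmetrization of $e_j\otimes S$. Then $B_j^*V^{\otimes(\ell+1)}=\ip{e_j,V}V^{\otimes\ell}$, and
\begin{equation}\label{eq:B}
\sum_j|B_jV^{\otimes\ell}|^2=\sum_j\frac{|e_j|^2|V|^{2\ell}+\ell\ip{e_j,V}^2|V|^{2\ell-2}}{\ell+1}
=\frac{R+\ell}{\ell+1}|V|^{2\ell}\preceq3h^s|V|^{2\ell}.
\end{equation}
We apply Lemma \ref{lem:lieb} with $\theta=(\Lambda/h^m)^{1/2}$ and
\[
A_j=B_j^*\otimes M_{j,m}M_{j,m-s}^*,\qquad
\zeta=V^{\otimes(\ell+1)}\otimes\kappa^{\ell+m-s},\qquad
\xi=b\,V^{\otimes\ell}\otimes\kappa^{\ell+m},
\]
where $b>0$ is chosen below. The two symmetric powers have dimension at most $\binom{R+\ell}{\ell+1}\le(3eh^s)^{\ell+1}$. With \eqref{eq:dim}, this gives $\E\eta^2\le C\Lambda^2$.

By \eqref{eq:mult},
\[
A_j\zeta=\ip{e_j,V}f_j^{m-s}\,V^{\otimes\ell}\otimes\phi_j^m\kappa^\ell,\qquad
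A_j^*\xi=bf_j^m\,(B_jV^{\otimes\ell})\otimes\phi_j^{m-s}\kappa^\ell .
\]
Hence $\sum_j\ep_j\ip{\xi,A_j\zeta}=b|V|^{2\ell+2}$. By \eqref{eq:one} and \eqref{eq:B},
\begin{align*}
\sum_j|A_j\zeta|^2&\preceq C_1h^m|V|^{2\ell+2}=C_1h^m|\zeta|^2,\\
\sum_j|A_j^*\xi|^2&\preceq C_1b^2h^sh^{m-s}|V|^{2\ell}=C_1h^m|\xi|^2 .
\end{align*}
Choose $b=\eta/\theta+C_1\theta h^m/2$. Then \eqref{eq:lieb} yields
\[
2b|V|^{2\ell+2}\preceq b\bigl(b^2|V|^{2\ell}+|V|^{2\ell+2}\bigr).
\]
In terms of the sum of squares $t=|V|^2/b^2$, this says that $0\preceq t^\ell(1-t)$. The identity
\[
1-t=t^\ell(1-t)+(1-t)^2(1+t+\dots+t^{\ell-1})
\]
now shows that $|V|^2\preceq b^2$. Finally, $\E b^2\le C\Lambda h^m$.
\end{proof}

\begin{lem}\label{lem:odd}
Let $0\le Q\le I$, with $Q_{ii}\le d/n$ for all $i$. Then
\[
\E\val(P_{Q,2m})\le C\Lambda h^{m+1/2}.
\]
\end{lem}

\begin{proof}
Denote the left side by $v$. It is finite. The diagonal part of $P_{Q,2m}$ is $\preceq\tr Q\le d$. Let $\ep'$ be an independent copy of $\ep$, and put
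\[
\widetilde P=\sum_{i,j}\ep_i\ep_j'Q_{ij}f_i^{2m}f_j^{2m}.
\]
The off-diagonal part of $P_{Q,2m}$ is four times the average, over all $J\subset\{1,\dots,n\}$, of the partial sum over $i\in J$, $j\notin J$. This partial sum has the same law as the conditional expectation of $\widetilde P$ given $(\ep_i)_{i\in J}$ and $(\ep'_j)_{j\notin J}$. Jensen's inequality therefore gives the usual decoupling bound
\begin{equation}\label{eq:dec}
v\le d+4\,\E\val(\widetilde P).
\end{equation}

Condition on $\ep'$. On $\HH_{\ell+m}$, define the selfadjoint operators and the unit vector
\[
H_i=M_{i,m}M_{i,m}^*,\qquad T_i=\sum_j\ep_j'Q_{ij}H_j,\qquad \psi=\kappa^{\ell+m}.
\]
Then $H_i\psi=f_i^m\phi_i^m\kappa^\ell$ and $\ip{\psi,H_i\psi}=f_i^{2m}$. Apply Lemma \ref{lem:lieb} with $A_i=H_i\otimes T_i$ and $\xi=\zeta=\psi\otimes\psi$. By \eqref{eq:one},
\begin{equation}\label{eq:odd1}
\widetilde P\preceq\frac\eta\theta+\frac\theta2\sum_i\|H_i\psi\|^2\|T_i\psi\|^2
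\preceq\frac\eta\theta+C\theta h^m\sum_i\|T_i\psi\|^2,
\end{equation}
and $\E\eta\le C\Lambda$ by \eqref{eq:dim}.

For each $i$, apply Lemma \ref{lem:cov} with $c_j=\ep_j'Q_{ij}f_j^m$, and sum over $i$. Write $\circ$ for the entrywise product, and $P'$ for $P$ formed with the signs $\ep'$. Since $Q^2\le Q$, the Schur product theorem gives
\begin{equation}\label{eq:odd2}
\sum_i\|T_i\psi\|^2\preceq C\sum_{s=0}^mP'_{Q^2\circ\Gamma^s,\,2m-s}\preceq C\sum_{s=0}^mP'_{Q\circ\Gamma^s,\,2m-s}.
\end{equation}
The term $s=0$ is $P'_{Q,2m}$, and $\E\val(P'_{Q,2m})=v$. For $s\ge1$, \eqref{eq:Gamma} gives
\[
0\le Q\circ\Gamma^s\le\frac n\ell\,Q\circ I\le hI,\qquad \tr(Q\circ\Gamma^s)\le d(2h)^s=2^sh\cdot\ell h^s .
\]
So Lemma \ref{lem:even} applies to $(2^sh)^{-1}Q\circ\Gamma^s$, and $\E\val(P'_{Q\circ\Gamma^s,2m-s})\le C\Lambda h^{m+1}$. Combining this with \eqref{eq:dec}--\eqref{eq:odd2}, we obtain
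\[
v\le d+C_2\Bigl(\frac\Lambda\theta+\theta h^m\bigl(v+\Lambda h^{m+1}\bigr)\Bigr)\qquad\text{for every }\theta>0 .
\]
Take $\theta=(2C_2h^{m+1/2})^{-1}$. The coefficient of $v$ on the right is then at most $\frac12$, and $d=\ell h\le\Lambda h^{m+1/2}$. The lemma follows.
\end{proof}

\begin{thm}\label{thm:size}
For all $x_1,\dots,x_n\in\R^d$ and all $1\le\ell\le d$,
\[
\E\max_{K\in\CC_\ell(x_1,\dots,x_n)}\ \sum_{i,j}\ep_i\ep_jK(x_i,x_j)\le Cn\,\ell\Bigl(\frac d\ell\Bigr)^{k/2}\log\frac{ed}\ell .
\]
\end{thm}

\begin{proof}
The maximum equals $\val\bigl((\sum_i\ep_if_i^k)^2\bigr)$. In the coordinates \eqref{eq:norm}, put $Q_{ij}=\ip{x_i,x_j}/(2n)$. Then $0\le Q\le I$, $Q_{ii}\le d/n$ and $\tr Q\le\ell h$. Since $|u|^2\preceq1$,
\[
\Bigl(\sum_i\ep_if_i^k\Bigr)^2=\Bigl\langle u,\sum_i\ep_if_i^{k-1}x_i\Bigr\rangle^2
\preceq\Bigl|\sum_i\ep_if_i^{k-1}x_i\Bigr|^2=2nP_{Q,k-1}.
\]
If $k=2m$, use Lemma \ref{lem:even} with $s=1$. If $k=2m+1$, use Lemma \ref{lem:odd}.
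\end{proof}

\section{Applications to CME}\label{sec:cme}

We return to the setting of Section \ref{sec:ov}, with $\CC_\ell=\CC_\ell(X_1,\dots,X_{2n})$. Put $r_i(F)=\|\varphi_i-F(X_i)\|^2$. Let $R_1(F)$ and $R_2(F)$ be the averages of $r_i(F)$ over $i\le n$ and over $i>n$. By Lemma \ref{lem:basic}(i),
\begin{equation}\label{eq:loss}
0\le r_i(F)\le2\bigl(1+\|F\|_K^2\bigr)\qquad(K\in\CC_\ell).
\end{equation}

\begin{lem}\label{lem:dev}
Let
\[
\Delta=\sup_{K\in\CC_\ell}\ \sup_{F\in\HH_K\otimes\HH_L}\frac{R_2(F)-R_1(F)}{1+\|F\|_K^2}.
\]
Then $\mathbb P\bigl(\Delta>C\sqrt{\NN_\ell/n}+t\bigr)\le e^{-nt^2/8}$ for all $t>0$.
\end{lem}

\begin{proof}
Exchanging the samples $i$ and $n+i$ changes neither the joint law nor $\CC_\ell$. So $\Delta$ has the law of
\[
\Delta_\ep=\sup_{K,F}\ \frac1n\sum_{i\le n}\ep_i\frac{r_{n+i}(F)-r_i(F)}{1+\|F\|_K^2}.
\]
Fix the sample. By \eqref{eq:loss}, changing one sign changes $\Delta_\ep$ by at most $4/n$. By the bounded differences inequality, it suffices to prove that $\E_\ep\Delta_\ep\le C\sqrt{\NN_\ell/n}$. The two halves of the sample are treated alike, so consider $i\le n$.

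For $a\in\R^n$, define the seminorm $|a|_*=\max_{K\in\CC_\ell}(\sum a_ia_jK(X_i,X_j))^{1/2}$. Theorem \ref{thm:size} and Lemma \ref{lem:basic}(ii) give
\begin{equation}\label{eq:sub}
\E\,|(\ep_i1_{i\in J})_i|_*^2\le C|J|\,\NN_\ell\qquad\text{for all }J\subset\{1,\dots,n\}.
\end{equation}
Expand $r_i(F)=\|\varphi_i\|^2-2\ip{\varphi_i,F(X_i)}+\|F(X_i)\|^2$. For the first term, $\E|\sum\ep_i\|\varphi_i\|^2|\le\sqrt n$.

For the second term, let $\gamma$ be a centered Gaussian vector with covariance $\mathbf L$, independent of the signs. By the reproducing property,
\[
\Bigl(\sum_i\ep_i\ip{\varphi_i,F(X_i)}\Bigr)^2\le\|F\|_K^2\sum_{i,j}\ep_i\ep_j\mathbf K_{ij}\mathbf L_{ij}
\le\|F\|_K^2\,\E_\gamma|(\ep_i\gamma_i)_i|_*^2 .
\]
The vector $(\ep_i\gamma_i)_i$ has the law of $\int_0^\infty(\ep_i1_{|\gamma_i|>t})_i\,dt$, and $\mathbb P(|\gamma_i|>t)\le2e^{-t^2/2}$. By Minkowski's inequality and \eqref{eq:sub},
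\[
\bigl(\E\,|(\ep_i\gamma_i)_i|_*^2\bigr)^{1/2}\le\int_0^\infty\bigl(Cn\NN_\ell e^{-t^2/2}\bigr)^{1/2}dt\le C\sqrt{n\NN_\ell}.
\]

For the third term, let $F_a\in\HH_K$ be the coordinates of $F$ in an orthonormal basis of $\HH_L$. Then $\|F(x)\|^2=\sum_aF_a(x)^2$ and $\|F\|_K^2=\sum_a\|F_a\|^2$. Hence
\[
\Bigl|\sum_i\ep_i\|F(X_i)\|^2\Bigr|\le\|F\|_K^2\sup_g\Bigl|\sum_i\ep_ig(X_i)^2\Bigr|,
\]
where $g$ ranges over the unit balls of all $\HH_K$, $K\in\CC_\ell$. These functions satisfy $|g(X_i)|\le1$. By the contraction principle \cite[Theorem 4.12]{LT91}, the supremum has expectation at most $4\E|\ep|_*\le C\sqrt{n\NN_\ell}$. Adding the three bounds proves the lemma.
\end{proof}

We can now answer Question \ref{q}(i). There is a constant $C_0$, depending only on $k$, for which the following holds.

\begin{thm}\label{thm:main}
Let the law of $(X,Y)$ be arbitrary, let $1\le\ell\le d$, and let
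\begin{equation}\label{eq:alpha}
\alpha\ge C_0\sqrt{\frac{\ell(d/\ell)^{k/2}\log(ed/\ell)+\log n}{n}} .
\end{equation}
From the observed data, choose measurably any $\widehat K\in\CC_\ell$ with $\Phi(\widehat K)\ge\max_{\CC_\ell}\Phi-\alpha$, and put $\widehat F=F^{\widehat K}$. Then
\[
\err:=\E\,\frac1n\sum_{i>n}\|\widehat F(X_i)-\pi(X_i)\|^2_{\HH_L}
\]
satisfies
\begin{equation}\label{eq:main}
\err\le\inf_\nu\ \inf_{F\in\HH_{K_\nu}\otimes\HH_L}\Bigl\{\|F-\pi\|_\mu^2+e^{2k}\alpha\,s_n(\nu)\|F\|_{K_\nu}^2\Bigr\}+3\alpha .
\end{equation}
The maximization of $\Phi$ over $\CC_\ell$ is a semidefinite program of size $\mathrm{poly}(n)(ed/\ell)^{C\ell}$.
\end{thm}

\begin{proof}
Fix $\nu$ and $F$, and let $\sigma$ be as in Lemma \ref{lem:basic}(iii) for the points $X_1,\dots,X_{2n}$. Thus $\E\sigma=s_n(\nu)$. By that lemma and Aronszajn's inclusion theorem \cite{Aro50}, there are $K\in\CC_\ell$ and $F'\in\HH_K\otimes\HH_L$ such that $F'=F$ at all the $X_i$ and $\|F'\|_K^2\le e^{2k}\sigma\|F\|_{K_\nu}^2$. On the event $\Delta\le\alpha$, Lemma \ref{lem:crit} therefore gives
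\[
R_2(\widehat F)\le R_1(\widehat F)+\alpha\|\widehat F\|_{\widehat K}^2+\alpha
\le R_1(F)+e^{2k}\alpha\sigma\|F\|_{K_\nu}^2+2\alpha .
\]

If $C_0$ is large, the complementary event has probability at most $e^{-n\alpha^2/32}$, by Lemma \ref{lem:dev}. Comparison with the zero function in \eqref{eq:ridge} gives $\alpha\|\widehat F\|^2_{\widehat K}\le1$, so $R_2(\widehat F)\le2(1+1/\alpha)$ always. Since $n\alpha^2\ge C_0^2(1+\log n)$, the complementary event contributes at most $\alpha$ to $\E R_2(\widehat F)$ when $C_0$ is large.

Put $v_0=\E\|L(\cdot,Y)-\pi(X)\|^2$. Then $\E R_1(F)=\|F-\pi\|_\mu^2+v_0$. Also $\E R_2(\widehat F)=\err+v_0$, because $\widehat F$ does not use the labels $Y_i$ with $i>n$. This proves \eqref{eq:main}.

A state has at most $\binom{d+D}{D}\le e^{C\Lambda}$ coordinates. It is subject to at most $(2n+1)^2$ linear matrix inequalities, each of size at most $e^{C\Lambda}$, and $\mathbf K$ is linear in it. By Lemma \ref{lem:crit}, maximizing $\Phi$ amounts to minimizing $\alpha\tr(\mathbf LZ)$ under the further constraint
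$\left[\begin{smallmatrix}Z&I\\I&n\alpha+\mathbf K\end{smallmatrix}\right]\ge0$.
\end{proof}

\begin{rem}
In the coordinates \eqref{eq:norm}, all moments of a state lie in $[-1,1]$, and the uniform measure on the cube $\max_a|u_a|\le1/(4d)$ is a strictly feasible state. So the ellipsoid method finds $\widehat K$ with a number of operations polynomial in the size of the program.

One selected kernel serves all $n$ unlabeled points. To predict at a new point $x$, insert it at a uniformly random position among $n-1$ unlabeled points, and return $\widehat F(x)$. The expected squared $\|\cdot\|_\mu$-error of this rule is exactly $\err$. The kernel $\widehat K$ need not be a product kernel, and we do not claim to recover the directions $u_l$.
\end{rem}

In the corollaries, $\alpha$ is given by equality in \eqref{eq:alpha}, and the coordinate $1$ is appended to $x$. The procedure uses no knowledge of $B$, $M$, $U$, $g$ or $\rho$.

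\begin{cor}\label{cor:net}
~
\begin{enumerate}
\item For every polynomial network $F$ as in Example \ref{exa:prod}\textup{(i)},
\[
\err\le\|F-\pi\|_\mu^2+C(1+B^2)\alpha .
\]
\item For every kernel $K=\ip{x,My}^k$ as in Example \ref{exa:prod}\textup{(ii)}, and every $F\in\HH_K\otimes\HH_L$,
\[
\err\le\|F-\pi\|_\mu^2+C\bigl(1+\log^k(2n)\|F\|_K^2\bigr)\alpha .
\]
\item Fix a continuous $g:[-1,1]^r\to\HH_L$. For each $d$, let $\pi(x)=g(Ux)$, where $U$ is linear and $UX\in[-1,1]^r$ almost surely. If $\ell=1$ and $n/(d^{k/2}\log d)\to\infty$, then
\[
\limsup_{d\to\infty}\err\le\inf_{\deg p\le k}\ \sup_{t\in[-1,1]^r}\|g(t)-p(t)\|^2 ,
\]
where $p$ ranges over polynomials with coefficients in $\HH_L$.
\end{enumerate}
\end{cor}

\begin{proof}
Parts (i) and (ii) follow from \eqref{eq:main} and Example \ref{exa:prod}. In (iii), $p(Ux)$ is a polynomial network whose bound $B$ does not depend on $d$, and $\alpha\to0$.
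\end{proof}

The theorem also applies to the stationary kernels of \cite[Section 6]{JST23}, now in $d$ dimensions.

\begin{cor}\label{cor:stat}
Let $K(x,y)=\int\cos\ip{\xi,x-y}\,\rho(d\xi)$, where $\rho$ is a probability measure. Define $a$ and $a_n$ by
\[
a^{2k+2}=\E\int\ip{\xi,X}^{2k+2}\rho(d\xi),\qquad
a_n^{2k+2}=\E\int\max_{i\le2n}\ip{\xi,X_i}^{2k+2}\rho(d\xi),
\]
and assume that they are finite. Then, for every $F\in\HH_K\otimes\HH_L$,
\[
\err\le\Bigl(\|F-\pi\|_\mu+\frac{a^{k+1}}{(k+1)!}\|F\|_K\Bigr)^2+C\bigl(1+(1+a_n)^{2k}\|F\|_K^2\bigr)\alpha .
\]
\end{cor}

\begin{proof}
Write $F(x)=\int\bigl(c(\xi)\cos\ip{\xi,x}+c'(\xi)\sin\ip{\xi,x}\bigr)\rho(d\xi)$, with $\int(\|c\|^2+\|c'\|^2)d\rho=\|F\|_K^2$. Let $F_k$ be obtained by replacing cosine and sine with their Taylor polynomials of degree $k$. The Taylor remainder of $e^{it}$ has modulus at most $|t|^{k+1}/(k+1)!$. By Cauchy--Schwarz, $\|F-F_k\|_\mu\le a^{k+1}\|F\|_K/(k+1)!$.

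The kernel $K_\nu(x,y)=\sum_{j\le k}\int\ip{\xi,x}^j\ip{\xi,y}^j\rho(d\xi)$ is a product kernel, and $s_n(\nu)\le\sum_{j\le k}a_n^{2j}$ by H\"older's inequality. Moreover, $\|F_k\|_{K_\nu}^2\le\sum_j(j!)^{-2}\|F\|_K^2\le3\|F\|_K^2$. Apply \eqref{eq:main} to $F_k$.
\end{proof}

\begin{example}
For the Gaussian kernel $\exp(-\frac12\ip{x-y,M(x-y)})$, with an unknown metric satisfying $\ip{X,MX}\le1$, we have $\rho=N(0,M)$. Hence $a_n\le C\sqrt{\log(2n)}$ and $\bigl(a^{k+1}/(k+1)!\bigr)^2\le2^{k+1}/(k+1)!$.
\end{example}

\section{Limits to kernel selection}\label{sec:low}

We turn to the other half of Question \ref{q}. The example is the standard noisy XOR model, and the argument is the standard count of even covers (compare \cite{KMOW17,GKM22}). We include it to show that the exponents in Theorem \ref{thm:main} are the right ones.

Let $d=kq$. Let $X$ consist of $k$ independent blocks, each a uniformly random standard basis vector of $\R^q$. For $u\in\{\pm1\}^d$, let $u_l$ be the restriction of $u$ to the $l$-th block, and put $\chi_u(x)=\prod_l\ip{u_l,x}$. Let $Y\in\{\pm1\}$ have conditional mean $\frac12\chi_u(X)$, and let $L(y,y')=yy'$. Then $\pi=\frac12\chi_u$ is a network as in Example \ref{exa:prod}(i), so $\err\le C\alpha$ by Theorem \ref{thm:main}. The zero estimator has error $\frac14$.

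\begin{defn}
An estimator of $\pi(X)$, at a test point $X$ independent of the sample, has \emph{degree $\ell$} if it is a polynomial of degree at most $\ell$ in $Y_1,\dots,Y_n$. Its coefficients may depend arbitrarily on $X$ and on all the labeled and unlabeled inputs.
\end{defn}

Ridge regression has degree $1$ whenever the kernel and $\alpha$ are chosen without the labels.

\begin{thm}\label{thm:lower}
In this model, an estimator has mean squared error at least $\frac9{40}$ for some $u$, in each of the following cases:
\begin{enumerate}
\item it has degree $1$, and $n\le q^k/10$;
\item it has degree $\ell\le q$, and $n\le\ell(q/\ell)^{k/2}/30$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $u$ be uniform, and condition on all the inputs. Since $Y_i^2=1$, the estimator is a combination of the products $\prod_{i\in J}Y_i$ with $|J|\le\ell$. We have
\[
\E\Bigl[\pi(X)\prod_{i\in J}Y_i\Bigr]=2^{-|J|-1}Z_J,\qquad
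Z_J=\E_u\Bigl[\chi_u(X)\prod_{i\in J}\chi_u(X_i)\Bigr]\in\{0,1\},
\]
and $Z_\emptyset=0$. If all these $Z_J$ vanish, the estimator is orthogonal to $\pi(X)$, and its conditional error is at least $\frac14$. So it suffices to show that $\sum_{|J|\le\ell}\E Z_J\le\frac1{10}$.

Let $\bar u$ be the mean of $q$ independent signs. For $|J|=t\ge1$,
\[
\E Z_J=(\E\,\bar u^{\,t+1})^k\le(t/q)^{k(t+1)/2}.
\]
In case (i) the sum is $nq^{-k}$. In case (ii), since $t\le\ell\le q$ and $k\ge2$, it is at most
\[
\sum_{t=1}^\ell\Bigl(\frac{en}t\Bigr)^t\Bigl(\frac tq\Bigr)^{kt/2}
\le\sum_{t\ge1}\bigl(en\,\ell^{k/2-1}q^{-k/2}\bigr)^t\le\sum_{t\ge1}\Bigl(\frac e{30}\Bigr)^t<\frac1{10}.\qedhere
\]
\end{proof}

\begin{rem}
Every function of $n$ signs is a polynomial of degree at most $n$. So the case $\ell=q$ shows that every estimator needs order $d$ samples, and $\CC_d$ attains this order. Table \ref{tab} collects the bounds.
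\end{rem}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{|l|l|l|}
\hline
Method & Order of $n$ & Size of the program\\
\hline
kernel chosen without labels & $d^k$ necessary & \\
\hline
selection in $\CC_1$ & $d^{k/2}\log d$ sufficient & $\mathrm{poly}(n,d)$\\
\hline
selection in $\CC_\ell$ & $\ell(d/\ell)^{k/2}\log(ed/\ell)$ sufficient & $\mathrm{poly}(n)(ed/\ell)^{C\ell}$\\
\hline
any estimator of degree $\ell$ & $\ell(d/\ell)^{k/2}$ necessary & \\
\hline
selection in $\CC_d$ & $d$ sufficient and necessary & $\mathrm{poly}(n)e^{Cd}$\\
\hline
\end{tabular}
\medskip
\caption{\label{tab}Sample sizes for a small constant excess error over polynomial networks of degree $k$ with $B\le1$, in the worst case over the law of $(X,Y)$.}
\end{table}

\end{document}
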